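# Hiding the Iterates Removes the Condition Number: The Privacy–Utility Trade-off of Gradient Methods under Bounded Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Last-iterate analyses of differentially private gradient descent aim at a better model for the same privacy, but they compare two ways of accounting for one algorithm. We show that hiding the iterates can beat *every* first-order algorithm that publishes them. The setting is that of Liang et al. (2025): the population risk is $\mu$-strongly convex and $L$-smooth on a ball of radius $D$, individual losses may be non-convex, and gradients have variance at most $\sigma^2$. Privacy means $(\alpha,\alpha\rho^2)$-Rényi differential privacy at all orders $\alpha$.

We prove that (i) a noisy gradient method that releases only its final model has excess population risk $O\big(\sigma^2\sqrt d\log n/(\mu n\rho)\big)$, where $L$ and $D$ enter only through a logarithm in the required sample size; (ii) this rate is optimal up to the factor $\log n$; and (iii) in high dimension, a first-order method whose whole trajectory is Rényi private needs $n=\Omega\big((L/\mu)^{1/6}\sqrt d/\rho\big)$ records to reach excess risk $\mu D^2/11$, even when $\sigma=0$. The upper bound extends to convex and non-smooth risks and to pure differential privacy.

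## 1 Introduction

Differentially private SGD (DPSGD; Abadi et al. 2016) is usually accounted for by composition, as though every iterate were published. The final model alone can leak much less. This is known for convex losses (Feldman et al. 2018; Chourasia et al. 2021; Altschuler and Talwar 2022), and in weaker forms for non-convex ones (Asoodeh and Diaz 2023; Chien and Li 2024).

The purpose of such bounds is better utility at the same privacy level. For convex Lipschitz losses, however, composition already gives the optimal rate (Bassily et al. 2019), so hiding the iterates cannot improve it.

Liang et al. (2025) studied last-iterate privacy and utility together for a wider class. Their algorithm, DPSGD with double clipping (DPSGD-DC), is private for all smooth losses. Its utility analysis assumes that the *average* loss is strongly convex and that the gradients have bounded *variance*. The resulting trade-off grows polynomially with the smoothness $L$ and the radius $D$. Their work leaves two questions:

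1. What is the best possible trade-off for this class?
2. Must the iterates be hidden to reach it?

We answer the first up to logarithmic factors. Under Rényi differential privacy (RDP), the notion that they use, the answer to the second is yes. Table 1 compares the results.

**Table 1.** Excess risk without logarithms. Here $s=\sqrt d/(n\rho)$, $\kappa=L/\mu$, and $G_2^2$ bounds an *uncentered* second moment of the gradients. Under the assumptions of Liang et al., $G_2^2$ can be of order $\sigma^2+L^2D^2$. The first row shows the first two terms of their bound, which is stated for the squared mean of the square root of the gap.

| Reference | Convexity | Gradient assumption | Excess risk |
|---|---|---|---|
| Liang et al. (2025) | strongly convex average, smooth losses | variance $\sigma^2$ | $LD^2s^2+\sigma^{3/2}L^{1/4}\sqrt{Ds/\mu}$ |
| Lowy and Razaviyayn (2023), one pass | strongly convex, smooth risk | moment $G_2^2$ | $\sqrt\kappa\,G_2^2s/\mu$ |
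| Asi, Liu and Tian (2024) | every loss convex | moment $G_2^2$ of the Lipschitz constant | $G_2D\sqrt s$ |
| **Theorem 3.6** | convex population risk | variance $\sigma^2$ | $\sigma D\sqrt s$ |
| **Theorem 3.6** | strongly convex population risk | variance $\sigma^2$ | $\sigma^2s/\mu$ |

### 1.1 Contributions

- **The optimal trade-off.** We give a noisy projected gradient method whose output is RDP for arbitrary losses. Its excess population risk matches the lower bound for private *mean estimation* up to one logarithm. It needs neither convex nor smooth individual losses, and the size of the mean gradient does not appear in the rate.

- **Clipping that prevents overfitting.** Without convex losses, the usual stability argument for generalization is unavailable. We split each gradient into shells of doubling radius and estimate each shell from its own block of records. The bias from reusing the data is then of the same order as the clipping bias, however many iterations are run.

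- **A lower bound for public iterates.** In high dimension, every first-order method with an RDP trajectory pays polynomially for $L$. This covers adaptive clipping, momentum, correlated noise and arbitrary secret memory. We know of no earlier separation in excess risk between private outputs and all such methods.

### 1.2 Other Related Works

**Heavy tails.** Kamath, Liu and Zhang (2022), Lowy and Razaviyayn (2023), Asi, Liu and Tian (2024), Zhao et al. (2024) and Lowy (2026) study private optimization with heavy-tailed gradients. Their bounds use uncentered moments or a bound on the mean gradient. Choquette-Choo, Ganesh and Thakurta (2024) obtain optimal rates without using convexity for privacy, for Lipschitz losses with bounded smoothness. Koloskova, Hendrikx and Stich (2023) characterize the bias of clipping.

**Data reuse.** That privacy controls overfitting is due to Dwork et al. (2015), whose moment method we use, and was sharpened by Bassily et al. (2016). Gribelyuk et al. (2026) answer adaptive bounded queries with a near-optimal sample size by reweighting the sample. Their error scales with the range of the queries, which here includes the mean gradient.

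**Borrowed tools.** Our robust center follows FriendlyCore (Tsfadia et al. 2022). Asi and Liu (2024) used a related concentration test inside DPSGD, for convex losses and user-level $(\epsilon,\delta)$-DP. Our final test is a form of propose-test-release (Dwork and Lei 2009). Removing its failure probability by mixing with a uniform output is known as purification (Lin et al. 2025).

The lower bound uses the chain of Nemirovski (1994) and a variant of the wall of Bubeck et al. (2019). The closest result is that of Menart and Nikolov (2025), who bound the number of gradient evaluations when each oracle response is privatized. We bound the number of records, and we allow exact gradients and secret memory.

### 1.3 Organization

Section 2 gives the definitions and the algorithm. Section 3 states the results with proof sketches, and Section 4 concludes. The appendices contain complete proofs and discuss limitations.

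## 2 Preliminaries

**Notations.** The domain is $\mathcal K=\{\theta\in\mathbb R^d:\|\theta\|\le D\}$, with projection $\Pi_{\mathcal K}$. The map $\operatorname{clip}_R$ is the projection onto the ball of radius $R$ about the origin. A dataset has $n\ge3$ records, and record $\xi$ has loss $l_\xi$. Datasets are *adjacent* if they differ in the value of one record. All maps are measurable, logarithms are natural, and $O(\cdot)$ hides only absolute constants.

### 2.1 Rényi Differential Privacy

For $\alpha>1$, let $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_Q[(dP/dQ)^\alpha]$.

**Definition 2.1.** A mechanism is *$\rho$-RDP* if its output laws on adjacent datasets satisfy $D_\alpha\le\alpha\rho^2$ for every $\alpha>1$.

This is $\rho^2$-zero-concentrated DP, and it is the form of the general privacy bounds of Liang et al. Throughout,
$$s=\frac{\sqrt d}{n\rho}.$$

**Lemma 2.2** (Bun and Steinke 2016; Mironov 2017).

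(a) $D_\alpha\big(\mathcal N(x,v^2I)\,\|\,\mathcal N(y,v^2I)\big)=\alpha\|x-y\|^2/(2v^2)$. Bounds on $D_\alpha$ add under adaptive composition and are preserved by post-processing.

(b) A $\rho$-RDP mechanism is $\big(\rho^2+2\rho\sqrt{\log(1/\delta)},\,\delta\big)$-DP for every $\delta\in(0,1)$.

(c) Its output laws on datasets that differ in $k$ records have KL divergence at most $k^2\rho^2$.

### 2.2 Gradient Descent with Centered Shell Clipping (DPGD-CS)

Fix $r,G>0$ and an integer $J\ge1$.

**The center.** Given $x_1,\dots,x_m\in\mathbb R^d$, set
$$N_i=\#\{k:\|x_k-x_i\|\le r\},\qquad w_i=\min\{1,\max\{0,\,5N_i/m-3\}\}.$$
The *score* of the list is $Z=\sum_iw_i$. Its *center* is $c=\operatorname{clip}_G\big(Z^{-1}\sum_iw_ix_i\big)$, with $c=0$ if $Z=0$.

**The shells.** Let $R_0=0$, let $R_j=2^jr$ for $1\le j\le J$, and let $C=R_J$. Define
$$\psi_j=\operatorname{clip}_{R_j}-\operatorname{clip}_{R_{j-1}}.$$
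Each $\psi_j$ is $2$-Lipschitz, has norm at most $R_j-R_{j-1}$, and vanishes on the ball of radius $R_{j-1}$. Moreover $\sum_j\psi_j=\operatorname{clip}_C$ and $\sum_j\|\psi_j(x)\|=\min\{\|x\|,C\}$.

> **Algorithm 1: DPGD-CS**
>
> **Input:** the dataset; $r,G,J,\rho,T$; step sizes $\eta_t$; a finite grid $\mathcal G\subset\mathbb R^d$; a probability $\omega\in(0,1)$.
>
> Split the records by position into disjoint blocks $\mathcal B_0,\dots,\mathcal B_J$ of size $m=\lfloor n/(J+1)\rfloor$. Set $\theta_0=0$ and $\sigma_{\rm DP}=2C\sqrt{2T}/(m\rho)$.
>
> For $t=0,\dots,T-1$:
>
> 1. **Center.** Compute the center $c_t$ and score $Z_t$ of $(\nabla l_\xi(\theta_t))_{\xi\in\mathcal B_0}$.
> 2. **Clip by shells.** Set $\displaystyle \bar g_t=c_t+\sum_{j=1}^J\frac1m\sum_{\xi\in\mathcal B_j}\psi_j\big(\nabla l_\xi(\theta_t)-c_t\big)$.
> 3. **Update and project.** Draw $g_t\sim\mathcal N(\bar g_t,\sigma_{\rm DP}^2I)$ and set $\theta_{t+1}=\Pi_{\mathcal K}(\theta_t-\eta_tg_t)$.
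>
> **Test.** Let $\bar\theta=\frac2{T(T+1)}\sum_{t<T}(t+1)\theta_t$ and draw $\zeta\sim\mathcal N(0,72/\rho^2)$. If $\min_tZ_t+\zeta\ge m/2$, let $o$ be a point of $\mathcal G$ nearest to $\bar\theta$. Otherwise draw $o$ uniformly from $\mathcal G$.
>
> **Output.** With probability $\omega$, redraw $o$ uniformly from $\mathcal G$. Release only $\hat\theta=\Pi_{\mathcal K}(o)$.

## 3 Main Theoretical Results

We first prove privacy for arbitrary losses, then utility, and then the two lower bounds.

### 3.1 Privacy Analysis of DPGD-CS

The center has small sensitivity when its score is large, and the score always has small sensitivity.

**Lemma 3.1** (Stability of the center). Let $m\ge10$. Take two lists that differ in one entry, with scores $Z,Z'$ and centers $c,c'$.

(a) $|Z-Z'|\le6$.

(b) If $Z,Z'>0$, then $\|c-c'\|\le14r/Z$.

(c) Suppose that $\|p\|\le G$ and at least $0.8m$ entries of the first list lie within $r/2$ of $p$. Then $Z\ge0.8m$ and $\|c-p\|\le3r/2$.

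**Theorem 3.2** (Privacy guarantee). Suppose that
$$J\ge10,\qquad\rho\le1,\qquad m\rho\ge72\sqrt{\log\frac{4|\mathcal G|}{\omega\rho^2}}.\tag{1}$$
Then Algorithm 1 is $\rho$-RDP for arbitrary losses, any step sizes and any $T$. This remains true if $o$ is released.

*Proof sketch.* On trajectories with large scores, the algorithm is a composition of Gaussian mechanisms. Other trajectories may reveal a record completely, but they pass the test with probability at most $e^{-(m\rho/72)^2}$. Every output has probability at least $\omega/|\mathcal G|$, which masks this event at all Rényi orders. The last step works because one $d$-dimensional point is released, rather than $T$ of them. See Appendix B. ∎

### 3.2 Utility Analysis of DPGD-CS

Now let the records be i.i.d., let $l=\mathbb E\,l_\xi$, and let $\theta^*$ minimize $l$ over $\mathcal K$.

**Assumption 3.3** (Bounded variance). For some $\sigma>0$ and each $\theta\in\mathcal K$,
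$$\mathbb E\nabla l_\xi(\theta)=\nabla l(\theta),\qquad\mathbb E\|\nabla l_\xi(\theta)-\nabla l(\theta)\|^2\le\sigma^2.$$

**Assumption 3.4** (Convex population risk). For some $\mu\ge0$ and all $\theta,\theta'\in\mathcal K$, we have $\|\nabla l(\theta)\|\le G$ and
$$l(\theta')\ge l(\theta)+\langle\nabla l(\theta),\theta'-\theta\rangle+\tfrac\mu2\|\theta'-\theta\|^2.$$

Here $\nabla l$ may be a selection of subgradients. The assumptions of Liang et al. imply these with $G=2LD$.

Put $\Gamma=n(1+G/\sigma)$ and $\gamma=s\log n$. For a sufficiently small absolute constant $c_0>0$, we require
$$\rho\le\frac1{\sqrt{\log n}},\qquad s\,\log^2n\,\log\Gamma\le c_0.\tag{2}$$
When $\mu>0$, the parameters are
$$r=100\sigma,\quad J=\lfloor\log_4(1/\gamma)\rfloor,\quad T=\lceil\Gamma^2\rceil,\quad\eta_t=\frac4{\mu(t+2)},\quad\omega=\Gamma^{-2}.\tag{3}$$
The grid consists of the points of $[-D,D]^d$ whose coordinates are multiples of $D/\lceil\Gamma^2\sqrt d\,\rceil$.

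The key estimate bounds the clipping bias and the bias from reuse together.

**Lemma 3.5** (Bias under reuse). Under Assumptions 3.3 and 3.4 and conditions (2) and (3), there is $\beta=O(\sigma\sqrt\gamma)$ such that, for every $t<T$,
$$\big|\mathbb E\langle\bar g_t-\nabla l(\theta_t),\,\theta_t-\theta^*\rangle\big|\le\beta\sqrt{\mathbb E\|\theta_t-\theta^*\|^2}.$$

*Proof sketch.* A record of block $j$ contributes at most $R_j/m$ to $\bar g_t$, while the noise is calibrated to $C/m$. With high probability, it therefore changes the density of the trajectory by a factor $1\pm O(R_j/C)$. The resulting bias in shell $j$ is $O(R_j/C)\,\mathbb E\|\psi_j\|$. Bounded variance gives $\sum_jR_j\,\mathbb E\|\psi_j\|=O(\sigma^2)$, so the total is $O(\sigma^2/C)$. Disjoint blocks matter because they keep the large leakage of the outer shells away from the records that estimate the inner ones. See Appendix C.3. ∎

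**Theorem 3.6** (Privacy–utility trade-off). Assume (2). With parameters (3), Algorithm 1 is $\rho$-RDP for arbitrary losses. Under Assumptions 3.3 and 3.4 with $\mu>0$,
$$\mathbb E\,l(\hat\theta)-l(\theta^*)=O\!\left(\frac{\sigma^2}{\mu}\cdot\frac{\sqrt d\,\log n}{n\rho}\right).$$
If $\mu=0$, running it on suitably regularized losses gives a $\rho$-RDP output with
$$\mathbb E\,l(\hat\theta)-l(\theta^*)=O\!\left(\sigma D\sqrt{\frac{\sqrt d\,\log n}{n\rho}}\right).$$
The algorithm uses at most $nT$ gradients and $O(n^2dT)$ arithmetic operations.

*Proof sketch.* Insert Lemma 3.5 into the analysis of SGD with weighted averaging. The noise contributes $d\sigma_{\rm DP}^2/(\mu T)$, which does not depend on $T$. The term $G^2/(\mu T)$ can therefore be made negligible by taking $T$ large. See Appendix C.4. ∎

There is no separate sampling term because $s\ge1/n$. If $1/\sqrt{\log n}<\rho\le1$, one can run the algorithm with $1/\sqrt{\log n}$ in place of $\rho$.

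**Corollary 3.7** (Approximate and pure DP). Let $\epsilon\le1$. In both statements, assume that (2) holds for the chosen $\rho$.

(a) For $\delta\le1/n$, Theorem 3.6 holds under $(\epsilon,\delta)$-DP with $s=3\sqrt{d\log(1/\delta)}/(n\epsilon)$.

(b) For $n\epsilon\ge d$, it holds under pure $\epsilon$-DP with $s=O\big(d\sqrt{\log\Gamma}/(n\epsilon)\big)$.

### 3.3 Lower Bounds

The first bound is the known one for mean estimation (Barber and Duchi 2014; Kamath, Liu and Zhang 2022). Appendix D.1 proves it in our normalization.

**Proposition 3.8** (Optimality). Let $d\ge16$, $\rho\le1$, $s\le1$ and $\mu D\ge\sigma\sqrt s$. Every $\rho$-RDP algorithm has expected excess risk at least $\sigma^2s/(128\mu)$ on some instance with quadratic losses that satisfies Assumptions 3.3 and 3.4 with $G=2\mu D$.

Taking $\mu=\sigma\sqrt s/D$ gives $\sigma D\sqrt s/128$ for convex risks. The two rates of Theorem 3.6 are thus optimal up to factors $\log n$ and $\sqrt{\log n}$.

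**Definition 3.9** (Public iterates). An *$M$-round first-order algorithm* adaptively chooses $M$ points of $\mathcal K$, the last of which is its output. At each point it receives the exact values and gradients of all $n$ losses, and it has no other access to the data. It may use any secret memory and randomness. It has *$\rho$-RDP iterates* if the list of its $M$ points is $\rho$-RDP.

DPSGD-DC is such an algorithm whenever it is accounted for by RDP composition.

**Theorem 3.10** (The cost of public iterates). There is an absolute constant $c_1$ with the following property. Let $H\ge2$ be an integer with
$$n^2\rho^2<\frac{(H-1)d}{5000},\qquad d\ge c_1H^4\log(2HM).$$
For every $M$-round first-order algorithm with $\rho$-RDP iterates, there is an $L$-smooth, $L/(23H^3)$-strongly convex function $l$, with minimizer in the interior of $\mathcal K$, such that
$$\mathbb E\,l(\hat\theta)-l(\theta^*)\ge\frac{LD^2}{250H^3}$$
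when all $n$ records have loss $l$.

*Proof sketch.* The function hides $H$ random directions, which must be discovered in order. A wall conceals direction $t+1$ unless the query is close to the span of the first $t$ directions. The algorithm therefore cannot mask its progress with noise, and each discovery places $\Omega(d)$ nats about the loss in the list of queries. Group privacy allows only $n^2\rho^2$ nats in total. See Appendix D.2. ∎

**Remark 3.11** (The separation). Let $\kappa=L/\mu\ge184$ and $\sigma\le\mu D$, and suppose the goal is excess risk $\mu D^2/11$.

- With public iterates, take $H=\lfloor(\kappa/23)^{1/3}\rfloor$ in Theorem 3.10. If $d\ge c_1\kappa^{4/3}\log(\kappa M)$, the goal requires $n=\Omega(\kappa^{1/6}\sqrt d/\rho)$.
- With hidden iterates, apply Theorem 3.6 with variance bound $(\mu D)^2$ and $G=2LD$. For $\rho\le1/\sqrt{\log n}$, the goal is reached once $n$ exceeds a constant times $\sqrt d\,\log^2n\,\log(n\kappa)/\rho$.

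Hiding the iterates thus turns a polynomial dependence on the condition number into a logarithmic one.

## 4 Conclusions

Under bounded gradient variance, privately minimizing a convex population risk is as easy as privately estimating a mean, up to logarithms. Convexity and smoothness of the individual losses are not needed. Under RDP, first-order methods cannot attain this trade-off uniformly in $L$ unless they hide their iterates. Last-iterate privacy therefore changes what can be learned from a given number of records.

## Appendix A: Preliminaries

**Lemma A.1** (Gaussian paths). Let $P$ and $Q$ be laws of a sequence $(g_0,\dots,g_{t-1})$. Suppose that, given the past, $g_i$ has law $\mathcal N(f_i,v^2I)$ under $P$ and $\mathcal N(f_i',v^2I)$ under $Q$, where $f_i$ and $f_i'$ are functions of the past. Let $\mathcal A$ be a set of sequences on which $\|f_i-f_i'\|\le\Delta$ for all $i$. Then some law $\tilde Q$ agrees with $Q$ on subsets of $\mathcal A$ and satisfies
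$$\max\{D_\alpha(P\|\tilde Q),\,D_\alpha(\tilde Q\|P)\}\le\frac{\alpha t\Delta^2}{2v^2}\qquad\text{for all }\alpha>1.$$

*Proof.* Define $\tilde Q$ using the means $f_i+\operatorname{clip}_\Delta(f_i'-f_i)$. Its density equals that of $Q$ on $\mathcal A$. Lemma 2.2(a) gives the bounds. ∎

We also use two standard facts. The first is the spherical cap bound (Ball 1997). If $v$ is uniform on the unit sphere of a $k$-dimensional subspace and $x\ne0$ is fixed, then
$$\Pr\big[|\langle v,x\rangle|\ge\tau\|x\|\big]\le2e^{-k\tau^2/2}.\tag{4}$$
The second follows from data processing. For laws $P,Q$ and an event $E$,
$$\mathrm{KL}(P\|Q)\ge P(E)\log\frac1{Q(E)}-\log2.\tag{5}$$

## Appendix B: Proofs for Privacy Analysis

### B.1 Proof of Lemma 3.1

(a) For each unchanged entry, $N_i$ changes by at most $1$, so $w_i$ changes by at most $5/m$. The remaining weight changes by at most $1$.

(b) Let $\nu=\sum_iw_i\delta_{x_i}$, and define $\nu'$ likewise. The signed measure $\nu-\nu'$ has total absolute mass at most $5+2=7$.

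A point of positive weight in either list is within $r$ of more than $0.6m-1\ge m/2$ of the $m-1$ common entries. Any two such points therefore have a common neighbor, and so lie within $2r$ of each other.

Let $\bar c,\bar c'$ be the weighted means before clipping. Since $\int(y-\bar c')\,d\nu'(y)=0$,
$$\bar c-\bar c'=\frac1Z\int(y-\bar c')\,d(\nu-\nu')(y).$$
The point $\bar c'$ lies in the convex hull of the support of $\nu'$, so the integrand has norm at most $2r$. Hence $\|\bar c-\bar c'\|\le14r/Z$. Clipping does not increase distances.

(c) The entries within $r/2$ of $p$ are pairwise within $r$, so each has weight $1$. An entry of positive weight has more than $0.6m$ neighbors, and at least one of them is within $r/2$ of $p$. So all entries of positive weight are within $3r/2$ of $p$, and so is their weighted mean. Finally, $\operatorname{clip}_G$ is non-expansive and fixes $p$. ∎

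### B.2 Proof of Theorem 3.2

The *path* $Y=(g_0,\dots,g_{T-1})$ determines all iterates and $\bar\theta$. Condition (1) implies $m\ge72$.

**Sensitivity.** Fix $\theta_t$. Replacing a record of $\mathcal B_j$ with $j\ge1$ changes $\bar g_t$ by at most
$$\Delta_j=2R_j/m\le2C/m.\tag{6}$$
The vector $\bar g_t$ is a $3J$-Lipschitz function of $c_t$. If $Z_t\ge m/4$, Lemma 3.1(a) and (b) show that replacing a record of $\mathcal B_0$ changes $\bar g_t$ by at most
$$\Delta_0=168Jr/m\le2C/m.\tag{7}$$
The last inequality holds because $2^J\ge84J$ for $J\ge10$.

**A comparison law.** Fix adjacent datasets $\mathcal D,\mathcal D'$, with path laws $P,Q$. Let $Z(Y)$ and $Z'(Y)$ be their minimum scores along the path $Y$. Then $|Z(Y)-Z'(Y)|\le6$ for every $Y$.

Apply Lemma A.1 with $\mathcal A=\{Y:Z(Y)\ge m/4\}$ and $\Delta=2C/m$. It gives a law $\tilde Q$ that agrees with $Q$ on $\mathcal A$ and satisfies $D_\alpha(P\|\tilde Q)\le\alpha\rho^2/4$.

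Consider three laws of $o$:

- $p$ uses the path law $P$ and the score $Z$;
- $q$ uses the path law $Q$ and the score $Z'$;
- $\tilde q$ uses the path law $\tilde Q$ and the score $Z'$.

The first two are the true output laws. Given the path, the noisy score costs at most $36\alpha/(2\cdot72/\rho^2)=\alpha\rho^2/4$. Composition and post-processing give
$$D_\alpha(p\|\tilde q)\le\alpha\rho^2/2.$$

**Comparing $\tilde q$ with $q$.** Paths in $\mathcal A$ contribute equally to $q$ and $\tilde q$, and $Q(\mathcal A^c)=\tilde Q(\mathcal A^c)$. On $\mathcal A^c$ we have $Z'(Y)<m/4+6\le m/3$. There the test passes with probability at most
$$\Pr[\zeta\ge m/6]\le\delta_0:=e^{-(m\rho/72)^2}.$$
So on $\mathcal A^c$, the conditional law of $o$ is within total variation $\delta_0$ of uniform. It follows that $|q(o)-\tilde q(o)|\le2\delta_0$ for every $o$.

Since $q(o)\ge\omega/|\mathcal G|$, condition (1) gives $\tilde q(o)\le(1+\rho^2/2)\,q(o)$. Therefore
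$$D_\alpha(p\|q)=\frac1{\alpha-1}\log\sum_op(o)^\alpha q(o)^{1-\alpha}\le D_\alpha(p\|\tilde q)+\log(1+\rho^2/2)\le\alpha\rho^2.\qquad∎$$

## Appendix C: Proofs for Utility Analysis

### C.1 Consequences of the Parameter Choice

Assume (2) and (3). Then $1/n\le\gamma\le c_0$, $d\le n^2$ and $1/\rho\le n$. For small $c_0$, we get
$$10\le J\le\log n,\qquad m\ge\frac n{4\log n},\qquad\frac r{2\sqrt\gamma}<C\le\frac r{\sqrt\gamma}.$$
In particular,
$$m\rho\ge\frac{\sqrt d}{4\gamma}\ge\frac{\sqrt d\,\log\Gamma}{4c_0}.$$
Since $\log\big(4|\mathcal G|/(\omega\rho^2)\big)=O(d\log\Gamma)$, condition (1) holds for small $c_0$. This proves the privacy claim of Theorem 3.6.

The same bounds, together with $G/\Gamma\le\sigma/n$, give
$$\frac{r^2}C+\frac Cn+\frac G\Gamma+\frac{C\sqrt d}{m\rho}=O(\sigma\sqrt\gamma).\tag{8}$$

Finally, put $k=\lceil4\log\Gamma\rceil$ and $\rho_0=\Delta_0\sqrt T/\sigma_{\rm DP}\le84J\rho/2^J$. We have $J^2\rho^2\le\log n$ and $4^{-J}\le4\gamma$, so $k\rho_0^2=O(s\log^2n\log\Gamma)$. Hence, for small $c_0$,
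$$k\rho_0^2\le1,\qquad k\le m/24.\tag{9}$$

### C.2 The Center Stays Accurate

Call $\xi$ an *outlier at $\theta$* if $\|\nabla l_\xi(\theta)-\nabla l(\theta)\|>r/2$. For fixed $\theta$, Markov's inequality bounds the probability of this by $4\sigma^2/r^2=50^{-2}$.

Let $X_t$ be the number of outliers at $\theta_t$ in $\mathcal B_0$. Let $\mathcal E$ be the event that $X_t\le0.2m$ for all $t<T$.

**Lemma C.1.** $\Pr[\mathcal E^c]\le2\Gamma^{-2}$.

*Proof.* Let $\mathcal E_t$ be the event that $X_i\le0.2m$ for all $i<t$. Fix a set $I$ of $k$ positions in $\mathcal B_0$. Let $F_I$ be the event that $\mathcal E_t$ holds and all records in $I$ are outliers at $\theta_t$.

Form a second dataset by replacing the records in $I$ with independent copies. Condition on both datasets, and let $P$ and $Q$ be the corresponding laws of $(g_0,\dots,g_{t-1})$. We regard $\mathcal E_t$ and $F_I$ as sets of such sequences, always defined using the *original* records.

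On $\mathcal E_t$, all scores before time $t$ are at least $0.8m$, by Lemma 3.1(c). As the $k$ records are replaced one at a time, these scores stay at least $0.8m-6k\ge m/4$. By (7), the conditional means under $P$ and $Q$ therefore differ by at most $k\Delta_0$ on $\mathcal E_t$. Lemma A.1 and the Cauchy–Schwarz inequality give
$$P(F_I)\le\sqrt{e^{D_2(P\|\tilde Q)}\,\tilde Q(F_I)}\le e^{k^2\rho_0^2/2}\sqrt{Q(F_I)}.$$

In the run on the second dataset, $\theta_t$ is independent of the original records in $I$. So the average of $Q(F_I)$ over the data is at most $50^{-2k}$. Jensen's inequality and (9) yield $\Pr[F_I]\le(\sqrt e/50)^k$.

If $\mathcal E_t$ holds and $X_t>0.2m$, then $F_I$ holds for at least $(0.1m)^k/k!$ sets $I$. There are at most $m^k/k!$ sets in all. By Markov's inequality,
$$\Pr[\mathcal E_t,\ X_t>0.2m]\le(10\sqrt e/50)^k\le e^{-k}.$$
Summing over $t<T$ gives $Te^{-k}\le2\Gamma^{-2}$. ∎

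### C.3 Proof of Lemma 3.5

Fix $t$. Write $u=\theta_t-\theta^*$ and $U=(\mathbb E\|u\|^2)^{1/2}$. Let $\xi'$ be a fresh record, and let $\mathbb E'$ denote expectation over $\xi'$ alone. Put
$$x'=\nabla l_{\xi'}(\theta_t)-c_t,\qquad\hat g=c_t+\mathbb E'\operatorname{clip}_C(x').$$
On $\mathcal E$, Lemma 3.1(c) gives
$$\mathbb E'\|x'\|^2\le\sigma^2+9r^2/4\le3r^2.\tag{10}$$

**Step 1: clipping bias.** For every $x$, we have $\|x-\operatorname{clip}_C(x)\|\le\|x\|^2/C$. So $\|\hat g-\nabla l(\theta_t)\|\le3r^2/C$ on $\mathcal E$. This norm is always at most $2G+C$. By Cauchy–Schwarz, Lemma C.1 and (8),
$$\big|\mathbb E\langle\hat g-\nabla l(\theta_t),u\rangle\big|\le\Big(\frac{3r^2}C+\frac{\sqrt2\,(2G+C)}\Gamma\Big)U=O(\sigma\sqrt\gamma)\,U.\tag{11}$$

**Step 2: one reused record.** For $j\ge1$, define
$$h_j(Y,\xi)=\big\langle\psi_j(\nabla l_\xi(\theta_t)-c_t),\,u\big\rangle.$$
Apart from its displayed arguments, this function depends only on $\mathcal B_0$.

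Fix a record $\xi_i$ of $\mathcal B_j$, and condition on the dataset and on $\xi'$. Let $P$ be the path law, let $Q$ be the path law after replacing $\xi_i$ by $\xi'$, and let $W=dP/dQ$. Exchanging $\xi_i$ and $\xi'$ preserves the law of the data and swaps $P$ with $Q$. Hence
$$\mathbb E\,h_j(Y,\xi_i)-\mathbb E\,h_j(Y,\xi')=\mathbb E_{\rm data}\,\mathbb E_Q\big[(W-1)\,h_j(Y,\xi_i)\big].\tag{12}$$

Put $\rho_j=\rho R_j/C$. Bound (6) holds on every path, so both Rényi divergences between $P$ and $Q$ are at most $\alpha\rho_j^2/2$. Thus, for $a>1$,
$$\mathbb E_QW^a\le e^{a(a-1)\rho_j^2/2},\qquad\mathbb E_QW^{-a}\le e^{a(a+1)\rho_j^2/2}.$$

Let $\lambda=4\sqrt{\log n}$. By (2), $\lambda\rho_j\le4R_j/C\le4$. Let $B$ be the event $|\log W|>\lambda\rho_j$. Markov's inequality with $a=\lambda/\rho_j$ gives $Q(B)\le(1+e^2)n^{-8}$. Also $\mathbb E_Q(W-1)^4\le1+e^6$, so
$$\big(\mathbb E_Q[(W-1)^2\mathbf 1_B]\big)^{1/2}=O(n^{-2}).$$
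Outside $B$, we have $|W-1|\le e^4\lambda\rho_j\le4e^4R_j/C$.

Split (12) according to $B$. On $B$, use $|h_j|\le R_j\|u\|$ and Cauchy–Schwarz. After exchanging $\xi_i$ and $\xi'$ again, we obtain
$$\big|\mathbb E\,h_j(Y,\xi_i)-\mathbb E\,h_j(Y,\xi')\big|\le\frac{4e^4R_j}C\,\mathbb E\big[\|u\|\,\mathbb E'\|\psi_j(x')\|\big]+O(n^{-2})R_jU.\tag{13}$$

**Step 3: summing the shells.** If $j\ge2$ and $\psi_j(x)\ne0$, then $R_j=2R_{j-1}\le2\|x\|$. Consequently,
$$\sum_jR_j\|\psi_j(x)\|\le2r\|x\|+2\|x\|^2\le r^2+3\|x\|^2.$$
By (10), $\sum_jR_j\,\mathbb E'\|\psi_j(x')\|\le10r^2$ on $\mathcal E$. This sum is always at most $C^2$.

Average (13) over the records of $\mathcal B_j$ and sum over $j$. Using $\sum_j\psi_j=\operatorname{clip}_C$, $\sum_jR_j\le2C$ and Lemma C.1,
$$\big|\mathbb E\langle\bar g_t-\hat g,u\rangle\big|=O\Big(\frac{r^2}C+\frac C\Gamma+\frac C{n^2}\Big)U.$$
By (8), this is $O(\sigma\sqrt\gamma)\,U$. Adding (11) proves the lemma. ∎

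### C.4 Proof of Theorem 3.6

Privacy was checked in Appendix C.1.

**The average iterate.** Let $\mu>0$. We follow the averaging argument of Lacoste-Julien, Schmidt and Bach (2012). Put $a_t=\mathbb E\|\theta_t-\theta^*\|^2$. Since $\|\bar g_t\|\le G+C$, we have
$$\mathbb E\|g_t\|^2\le V:=(G+C)^2+d\sigma_{\rm DP}^2.$$
Projection is non-expansive and the noise is centered, so
$$a_{t+1}\le a_t-2\eta_t\,\mathbb E\langle\bar g_t,\theta_t-\theta^*\rangle+\eta_t^2V.$$
Strong convexity, Lemma 3.5 and the inequality $\beta\sqrt{a_t}\le\mu a_t/4+\beta^2/\mu$ give
$$\mathbb E\langle\bar g_t,\theta_t-\theta^*\rangle\ge\mathbb E\,l(\theta_t)-l(\theta^*)+\frac\mu4a_t-\frac{\beta^2}\mu.$$
With $\eta_t=4/(\mu(t+2))$, these combine to give
$$(t+1)\big(\mathbb E\,l(\theta_t)-l(\theta^*)\big)\le\frac\mu8\big[t(t+1)a_t-(t+1)(t+2)a_{t+1}\big]+\frac{2V}\mu+(t+1)\frac{\beta^2}\mu.$$
Summing over $t$ and using convexity,
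$$\mathbb E\,l(\bar\theta)-l(\theta^*)\le\frac{4V}{\mu T}+\frac{\beta^2}\mu.$$
By (8),
$$\frac VT\le\Big(\frac G\Gamma+\frac Cn\Big)^2+\frac{8dC^2}{m^2\rho^2}=O(\sigma^2\gamma).$$
So $\bar\theta$ has expected excess risk $O(\sigma^2\gamma/\mu)$.

**The release step.** Rounding and projecting move $\bar\theta$ by at most $D/\Gamma^2$. On $\mathcal E$, the minimum score is at least $0.8m$, so the test fails only if $\zeta<-0.3m$. This has probability at most $\delta_0\le\omega$. The output is therefore drawn uniformly with probability at most $2\omega+\Pr[\mathcal E^c]\le4\Gamma^{-2}$.

Since $l$ is $G$-Lipschitz on $\mathcal K$, the release step adds at most $9GD/\Gamma^2$ to the expected risk. Strong convexity at two antipodal points of $\mathcal K$ gives $\mu D\le G$. The added risk is thus at most $9\sigma^2/(\mu n^2)$, which proves the first bound.

**The convex case.** Add $\frac{\mu'}2\|\theta\|^2$ to every loss, where $\mu'=\sigma\sqrt\gamma/D$. The variance is unchanged and $G$ increases by at most $\sigma$. So $\Gamma$ at most doubles, which is absorbed by halving $c_0$. The excess risk for $l$ is at most
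$$O(\sigma^2\gamma/\mu')+\mu'D^2/2=O(\sigma D\sqrt\gamma).$$

Each iteration uses at most $n$ gradients, and its cost is dominated by the pairwise distances in $\mathcal B_0$. ∎

### C.5 Proof of Corollary 3.7

For (a), take $\rho=\epsilon/(3\sqrt{\log(1/\delta)})$ in Lemma 2.2(b).

For (b), apply (a) with $\epsilon/2$ and $\delta=\epsilon\omega/(2|\mathcal G|)$. Then $\log(1/\delta)=O(d\log\Gamma)$. The laws $p,q$ of $o$ on adjacent datasets satisfy
$$p(o)\le e^{\epsilon/2}q(o)+\delta\le(e^{\epsilon/2}+\epsilon/2)\,q(o)\le e^\epsilon q(o).\qquad∎$$

## Appendix D: Proofs for Lower Bounds

### D.1 Proof of Proposition 3.8

Let $v$ be uniform on the unit sphere, and let $q=s/8$. Each record equals $\sigma v/\sqrt q$ with probability $q$, and $0$ otherwise. Set
$$l_\xi(\theta)=\tfrac\mu2\|\theta\|^2-\langle\xi,\theta\rangle.$$
The assumptions hold, $\theta^*=\sigma\sqrt q\,v/\mu$, and the excess risk is $\frac\mu2\|\hat\theta-\theta^*\|^2$.

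Compare the output with that on the all-zero dataset. Lemma 2.2(c) bounds the mutual information by
$$I(v;\hat\theta)\le\rho^2(n^2q^2+nq)\le\frac d{64}+\frac{\sqrt d}8\le\frac{3d}{64}.$$

If $\|\hat\theta-\theta^*\|\le\|\theta^*\|/2$, then $\hat\theta\ne0$ and $\langle\hat\theta,v\rangle^2\ge\frac34\|\hat\theta\|^2$. If this event had probability at least $1/2$, then (4) and (5) would give
$$I(v;\hat\theta)\ge\frac{3d}{16}-\frac32\log2>\frac{3d}{64}.$$
So the excess risk exceeds $\sigma^2q/(8\mu)$ with probability at least $1/2$. Its expectation is at least $\sigma^2s/(128\mu)$ for some $v$. ∎

### D.2 Proof of Theorem 3.10

We work with radius $D_0=5H^{3/2}$ and rescale at the end.

**Step 1: the function.** Let $v_1,\dots,v_H$ be a uniformly random orthonormal family, and let $\tau=1/(12H^2)$. For $1\le t\le H$, define
$$\Phi_t(x)=\max\big\{\langle u,x\rangle:\ \|u\|\le1,\ |\langle u,v_j\rangle|\le\tau\text{ for all }j\le t\big\},$$
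$$f_t(x)=\max\Big\{\max_{j\le t}\big(\langle v_j,x\rangle-j\big),\ \ H\Phi_t(x)-4H\Big\}.$$
The term involving $\Phi_t$ is the wall. Note that
$$\Phi_t(x)\ge\operatorname{dist}\big(x,\operatorname{span}(v_1,\dots,v_t)\big),\qquad\Phi_H\le\Phi_t.$$

Each $f_t$ is convex, $H$-Lipschitz and at least $-4H$. Its Moreau envelope
$$e_t(\theta)=\min_x\big\{f_t(x)+2H\|x-\theta\|^2\big\}$$
is convex and $4H$-smooth. The minimizer $p=p_t(\theta)$ is characterized by $4H(\theta-p)\in\partial f_t(p)$, and this vector equals $\nabla e_t(\theta)$. In particular, $\|p-\theta\|\le1/4$.

Give every record the loss
$$l_0(\theta)=e_H(\theta)+\frac{\|\theta\|^2}{9H^2}.$$

At $\theta^\circ=-3H\sum_jv_j$, we have $\Phi_H(\theta^\circ)\le3H^2\tau=1/4$, so $f_H(\theta^\circ)\le-3H$. As $\|\theta^\circ\|^2=9H^3$,
$$\min l_0\le-2H.\tag{14}$$
Since $e_H\ge-4H$, the minimizer has squared norm at most $18H^3<D_0^2$.

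**Step 2: a simulation.** Run the algorithm against the following oracle, which keeps a counter $t$ starting at $1$. On a query $\theta$, the oracle increments $t$ as long as
$$t<H\quad\text{and}\quad f_t(p_t(\theta))<-t-\tfrac12.\tag{15}$$
It then answers using $e_t$ in place of $e_H$. We claim that, with probability at least $3/4$, all of its answers are correct for $l_0$.

Consider a query answered at a stage $t<H$, and let $p=p_t(\theta)$. The subgradient $g=4H(\theta-p)$ is the slope of a convex combination $A$ of affine functions that equal $f_t(p)$ at $p$. These are some of the functions $\langle v_j,\cdot\rangle-j$ with $j\le t$, and at most one function $H\langle u,\cdot\rangle-4H$ with $u$ attaining $\Phi_t(p)$. Fix a measurable choice of this representation, with $u=0$ if the wall is unused.

Suppose that
$$|\langle v_j,p\rangle|\le\tau\|p\|\quad\text{and}\quad|\langle v_j,u\rangle|\le\tau\qquad\text{for all }j>t.\tag{16}$$
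Since $\|p\|\le6H^{3/2}$, we have $\tau\|p\|\le1/2$. As (15) fails, every $j>t$ satisfies
$$\langle v_j,p\rangle-j\le-t-\tfrac12\le f_t(p).$$
Together with $\Phi_H\le\Phi_t$, this gives $f_H(p)\le f_t(p)=A(p)$.

Also, $u$ is feasible in the definition of $\Phi_H$, so $A\le f_H$ everywhere. Hence $f_H(p)=f_t(p)$ and $g\in\partial f_H(p)$. It follows that $p=p_H(\theta)$, and both the value and the gradient in the answer are correct.

The at most $2M$ vectors $p,u$ arising at stage $t$ depend only on $v_1,\dots,v_t$ and the algorithm's coins. Given these, each later $v_j$ is uniform on the sphere of a subspace of dimension at least $d/2$. By (4), condition (16) fails somewhere with probability at most $4MH^2e^{-d\tau^2/4}$. This is at most $1/4$ when $c_1$ is large, which proves the claim. On this event, the simulated and real runs coincide.

**Step 3: every increment leaves a trace.** Suppose that a query $\theta$ satisfies (15) at stage $t$, and let $p=p_t(\theta)$. Then $\langle v_t,p\rangle<-1/2$ and $\Phi_t(p)<4$. Hence
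$$\langle v_t,\theta\rangle<-\tfrac14,\qquad\operatorname{dist}\big(\theta,\operatorname{span}(v_1,\dots,v_t)\big)<\tfrac{17}4.$$
The component $z$ of $\theta$ orthogonal to $v_1,\dots,v_{t-1}$ therefore satisfies
$$z\ne0,\qquad\langle v_t,z\rangle^2\ge\|z\|^2/290.\tag{17}$$
Let $\Theta$ be the list of queries in the real run. Let $E_t$ be the event that one of them satisfies (17).

Suppose that the runs coincide and the counter ends at some $t<H$. The output is the last query, so
$$l_0(\hat\theta)\ge f_t(p_t(\hat\theta))\ge-t-\tfrac12\ge-H.$$
By (14), its excess risk is then at least $H$.

Assume, for a contradiction, that the excess risk is below $H$ with probability at least $1/2$. Then, with probability at least $1/4$, the runs coincide and the counter reaches $H$. So $\Pr[E_t]\ge1/4$ for every $t<H$.

**Step 4: counting information.** If $v_t$ were independent of $\Theta$ given $v_1,\dots,v_{t-1}$, then by (4) the event $E_t$ would have probability at most $2Me^{-d/1160}$. For large $c_1$, (5) thus gives
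$$I(v_t;\Theta\mid v_1,\dots,v_{t-1})\ge\frac14\Big(\frac d{1160}-\log2M\Big)-\log2\ge\frac d{5000}.$$
By the chain rule, $I(v_1,\dots,v_H;\Theta)\ge(H-1)d/5000$.

On the other hand, any two datasets differ in at most $n$ records. Lemma 2.2(c) therefore bounds this information by $n^2\rho^2$, contradicting the hypothesis. So the expected excess risk is at least $H/2$ for some choice of $v_1,\dots,v_H$.

**Step 5: rescaling.** Put
$$l(\theta)=\frac{LD^2}{125H^4}\;l_0\Big(\frac{D_0\theta}D\Big).$$
This multiplies the smoothness and strong convexity constants by $L/(5H)$. They become
$$\frac L{5H}\Big(4H+\frac2{9H^2}\Big)\le L\qquad\text{and}\qquad\frac{2L}{45H^3}\ge\frac L{23H^3}.$$
The excess risk $H/2$ becomes $LD^2/(250H^3)$. ∎

## Appendix E: Further Discussion and Limitations

**Scope of the separation.** Theorem 3.10 applies to RDP, and hence to pure DP. It does not apply to $(\epsilon,\delta)$-DP, under which an algorithm can privately test that nearly all records agree and then reveal their common loss. The hard instances are easy once the iterates are hidden. The content of Theorem 3.6 is that this remains true for every distribution of bounded variance. We do not claim that the exponent $1/6$ is optimal.

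**Scope of the algorithm.** Our upper bound is for Algorithm 1, not for unmodified DPSGD-DC. The algorithm needs upper bounds on $\sigma$ and $G$, although wrong values affect only utility. It uses full batches, and its running time is polynomial in $G/\sigma$.

**Future work.** Higher moment bounds allow faster mean estimation, and Lemma 3.5 is then too weak to match it. The exact cost of public iterates, and whether the factor $\log n$ in Theorem 3.6 can be removed, are also not settled here.
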